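# Sharp and Exponentially Small Linearization Errors in Competitive Facility Location with Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm chooses sites and service rates for new facilities. Users split between these and a competitor's facilities according to a logit equilibrium that accounts for travel, waiting and balking. Dan and Marcotte linearized this bilevel problem by tangents and proved an error bound of first order in the number of samples, assuming infinite buffers and a minimum spare capacity at every facility. For infinite buffers, we remove the second assumption and obtain a constant that depends only on total demand, total spare capacity and the logarithm of the number of sites. We also show that tangents cannot do better than first order. We then construct, for finite or infinite buffers and any finite logit parameter, a mixed integer linear program whose error is at most $2^{-N}$ times the total demand. For a fixed buffer size, it has $O(N+\log\kappa)$ variables and constraints per demand node and per site, where $\kappa$ is an explicit function of the data. For large $N$, its number of binary variables is worst-case optimal, up to a constant factor, among mixed integer convex models that are this accurate at every design.

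**Keywords:** Location, bilevel programming, queueing, logit equilibrium, error bounds.

## 1 Introduction

### 1.1 Contribution of this paper

When users choose among congested facilities, the traffic captured by a firm is known only through an equilibrium problem. To optimize sites and service rates, one usually replaces that problem by a linear model, and must then ask how far the model's objective is from the true one.

For the competitive model of [Dan and Marcotte, 2017], Theorem 1 of that paper gives the bound $O(1/N_1+1/N_2)$. Here $N_1$ and $N_2$ count the tangents to the entropy and queueing terms. The bound assumes infinite buffers and a spare capacity of at least $\psi>0$ at every open facility. Its constant includes a term of order $\theta^2\alpha\, d_{\max}|I||J|/\psi$, where $I$ is the set of demand nodes, $J$ the set of sites, $d_{\max}$ the largest demand, $\theta$ the logit parameter and $\alpha$ the weight of waiting time. No bound is given for finite buffers, although balking is central to the model.

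We improve this theorem as follows, writing $D$ for total demand.

- For infinite buffers, suitably placed tangents give an error $O((D/N_1+S/N_2)\log|J|)$ once $N_1,N_2\ge\ln(|J|+1)$, where $S$ bounds the total spare capacity. No $\psi$ is needed, and $\theta$, $\alpha$, $|I|$ and the travel times disappear (Theorem 1). The logarithm is necessary for samples chosen from these data alone, and no placement improves the first-order rate (Proposition 4).
- For every buffer size $K\le\infty$ and finite $\theta$, a different mixed integer linear program (MILP) has error at most $2^{-N}D$, again without $\psi$. For fixed $K$ it has $O((|I|+|J|)(N+\log\kappa))$ variables and constraints, and only $O(|J|(N+\log\kappa))$ binary variables. This is our main result (Theorem 2).
- For every $K$, there are instances on which any mixed integer convex model with this accuracy at every design needs $\Omega(|J|N)$ integer variables, for large $N$ (Theorem 3).

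Section 1.2 discusses related work. Section 2 presents the model and a stability property used by all three theorems. Section 3 contains the two linearizations and the lower bounds, and Section 4 lists open questions. Proofs are collected in the appendix.

### 1.2 Literature review

The model extends that of [Marianov et al., 2008], and its equilibrium solves a convex program of the type introduced by [Fisk, 1980]. Our references to numbered statements are to the report [Dan and Marcotte, 2017], whose error analysis uses strong monotonicity in the Euclidean norm. Later, [Dan et al., 2020] added pricing, and [Dan et al., 2021] developed an exact branch-and-bound framework. We know of no improvement of the a priori error bound, nor of one for finite buffers. Piecewise linear guarantees for logit location without congestion appear in [Le et al., 2024].

Geometric convergence is known for individual nonlinear constraints. [Ben-Tal and Nemirovski, 2001] obtained it for the second-order cone by repeated folding, a device generalized by [Kaibel and Pashkovich, 2011]. [Ye and Xie, 2021] treat the exponential cone, and [Beach et al., 2022] treat nonconvex quadratic terms. Two difficulties remain in our setting. Applied to the entropy, such a device is needed for each of the $|I||J|$ flows. Also, accuracy in the constraints must be converted into accuracy in the equilibrium, including near saturation and at facilities with very small service rates.

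We borrow several tools. Products with binary variables are linearized as in [Glover, 1975]. The hyperbolic relaxation of logit denominators was used for assortment problems by [Şen et al., 2018], and our polyhedral version of it is a hyperbolic form of the folding just mentioned. Proposition 3 adapts the principle that order-preserving, mass-conserving maps are nonexpansive in $\ell_1$ [Crandall and Tartar, 1980]. Theorem 1 is in the spirit of the curvature-free proximity results of [Hochbaum and Shanthikumar, 1990]. Theorem 3 uses the parity argument behind the midpoint lemma of [Lubin et al., 2022].

## 2 The model

### 2.1 Preliminaries

Node $i\in I$ has demand $d_i>0$, and $D=\sum_i d_i$. The set $J$ of $m$ sites is partitioned into the leader's candidates $J_1$ and the competitor's facilities $J_c$, both nonempty. Travel times $t_{ij}$ lie in $[0,T]$. We write $\|\cdot\|$ for the $\ell_1$ norm and $v(A)=\sum_{j\in A}v_j$.

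The competitor's service rates $\mu_j>0$ are given, and $\underline\mu$ is the smallest of them. The leader has budget $B$, opening cost $c_f\ge0$ and unit service cost $c_\mu>0$. Let $\bar\mu=\max\{B/c_\mu,\max_{j\in J_c}\mu_j\}$. A *design* is a pair $(y,\mu)$ such that

$$
\sum_{j\in J_1}(c_fy_j+c_\mu\mu_j)\le B,\qquad 0\le\mu_j\le\bar\mu y_j,\ \ y_j\in\{0,1\}\ \ (j\in J_1),\qquad \mu(J)\ge D\ \text{ if }K=\infty. \tag{1}
$$

The open facilities form the set $J^*=\{j:\mu_j>0\}$. Each is an $M/M/1/K$ queue. For finite $K$, put

$$
\omega(\rho)=\frac{\sum_{n=0}^{K-1}(n+1)\rho^n}{\sum_{n=0}^{K-1}\rho^n},\qquad p(\rho)=\frac{\rho^K}{\sum_{n=0}^{K}\rho^n}.
$$

At arrival rate $\lambda\ge0$, service rate $\mu>0$ and intensity $\rho=\lambda/\mu$, the mean time in the system is $\omega(\rho)/\mu$ and the balking probability is $p(\rho)$. With weights $\alpha>0$ and $\beta\ge0$, the disutility and throughput of the facility are

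$$
c(\lambda,\mu)=\alpha\,\omega(\rho)/\mu+\beta p(\rho),\qquad \tau(\lambda,\mu)=\lambda(1-p(\rho)).
$$

For $K=\infty$ they are $c(\lambda,\mu)=\alpha/(\mu-\lambda)$ and $\tau(\lambda,\mu)=\lambda$. We use these two formulas for all $\mu\ge0$ and $\lambda<\mu$, including negative $\lambda$. A closed site has no traffic and infinite disutility.

Unless stated otherwise, $0<\theta<\infty$. Disutilities $u$ generate the arrival rates

$$
\Lambda_j(u)=\sum_{i\in I}d_i\frac{e^{-\theta(t_{ij}+u_j)}}{\sum_{l\in J}e^{-\theta(t_{il}+u_l)}}.
$$

The equilibrium $(\lambda^*,u^*)$ satisfies $\lambda^*=\Lambda(u^*)$ and $u_j^*=c(\lambda_j^*,\mu_j)$ on $J^*$. These are the optimality conditions of the strictly convex program (P2) of [Dan and Marcotte, 2017]. The equilibrium thus exists and is unique, provided $\mu(J)>D$ when $K=\infty$. The leader maximizes

$$
F(\mu)=\sum_{j\in J_1}\tau(\lambda_j^*,\mu_j)
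$$

over all designs. We denote the supremum by $F^*$.

When $K=\infty$, we assume that some design has $\mu(J)>D$. For a *saturated* design, with $\mu(J)=D$, we set $\lambda^*=\mu$. Its value $D-\mu(J_c)$ is at most that of any other design. Admitting saturated designs therefore leaves $F^*$ unchanged, and any such design can be replaced by an unsaturated one without loss.

### 2.2 Properties of the model

We begin with two elementary facts.

**Proposition 1.** *For finite $K$, we have $1\le\omega\le K$, $0\le\omega'\le K^2$ and $0\le p'\le K$. For every $K$, the function $c$ is nondecreasing in $\lambda$, and $\tau$ is $1$-Lipschitz in $\lambda$.*

**Proposition 2.** *Nonzero vectors $w,w'\ge0$ satisfy*

$$
\Big\|\frac{w}{\|w\|}-\frac{w'}{\|w'\|}\Big\|\le\frac{2\|w-w'\|}{\|w'\|}.
$$

*If $w\le w'\le e^\gamma w$, the right-hand side is at most $2\gamma$. In particular, $0\le u'_j-u_j\le\gamma/\theta$ for all $j$ implies $\|\Lambda(u)-\Lambda(u')\|\le2\gamma D$.*

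Call a pair $(\ell,u)$ *consistent* with $\mu$ if, for each $j$, either $u_j=c(\ell_j,\mu_j)$, or $\mu_j=\ell_j=0$ and $u_j=\infty$. The entries of $\ell$ need not sum to $D$. The next result takes the place of strong monotonicity.

**Proposition 3.** *Let $\mu\ge0$ be positive on $J_c$, with $\mu(J)\ge D$ if $K=\infty$. Every pair $(\ell,u)$ consistent with $\mu$ satisfies*

$$
\|\ell-\lambda^*\|\le\|\ell-\Lambda(u)\|.
$$

## 3 Algorithms

### 3.1 The tangent method

In this subsection $K=\infty$. Let $\phi_i$ be the maximum of $N_1$ tangents to $x\ln x$, and let $\chi$ be the maximum of $N_2$ tangents to $-\ln s$. For a given design, the linearized lower level is

$$
\begin{aligned}
\text{(LP)}\qquad \min_{x\ge0}\quad&\sum_{i\in I}\sum_{j\in J^*}\Big[\frac1\theta\phi_i(x_{ij})+t_{ij}x_{ij}\Big]+\alpha\sum_{j\in J^*}\chi(\mu_j-\lambda_j)\\
\text{s.t.}\quad&\sum_{j\in J^*}x_{ij}=d_i\quad(i\in I),\qquad \lambda_j=\sum_{i\in I}x_{ij}\le\mu_j\quad(j\in J^*).
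\end{aligned}
$$

This is the program of [Dan and Marcotte, 2017], with the constraint $\lambda_j\le\mu_j$ made explicit and with samples that may depend on $i$. The *error* of an optimal solution $(\bar x,\bar\lambda)$ is $|\bar\lambda(J_1)-F(\mu)|$. This is the quantity bounded in their theorem.

Let $S>0$ be an upper bound on $\mu(J)-D$ over all designs, and put $r_1=(m+1)^{1/N_1}$ and $r_2=(m+1)^{1/N_2}$. We sample $x\ln x$ and $-\ln s$, respectively, at

$$
d_i\,\frac{r_1^n-1}{m}\quad(1\le n\le N_1),\qquad S\,\frac{r_2^n-1}{m}\quad(1\le n\le N_2). \tag{2}
$$

**Theorem 1.** *Let $K=\infty$. With the samples (2), for every design, every optimal solution of (LP) has error at most*

$$
2D(r_1-1)+2S(r_2-1).
$$

*If $N_1,N_2\ge\ln(m+1)$, this is at most $4\ln(m+1)\,(D/N_1+S/N_2)$. In the Wardrop case $\theta=\infty$, where (LP) has no entropy term, the error is at most $2S(r_2-1)$.*

For $D=S$, the next result shows that the order of this bound is exact. It also shows that adapting the samples to the instance does not improve the rate.

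**Proposition 4.** *Let $K=\infty$.*

*(a) Fix $m\ge5$ and any $N_1$ and $N_2$ samples. Over all instances with one demand node, $D=S=1$ and at most $m$ sites, the supremum of the error is at least*

$$
\frac18\tanh\frac{\ln(m/4)}{2\min\{N_1,N_2\}}.
$$

*(b) There are an instance with two sites and a constant $C>0$ with the following property. For any choice of samples, there is a design at which the optimal solution of (LP) most favourable to the leader has error at least $C/(N_1+N_2)$.*

### 3.2 A geometrically convergent method

We now drop the flows $x_{ij}$. One block of constraints per site describes its queue, and a single logit block describes the users. The blocks are required to agree on arrival rates within a small tolerance, which Proposition 3 converts into an error bound.

Every integer variable below is bounded and written in binary. The product of a binary variable and a bounded variable is described exactly by four linear inequalities. Hence, if $n=\sum_{l<\nu}2^lb_l$ and $v$ is bounded, then $nv$ is described exactly with $O(\nu)$ variables and constraints. The same holds for $v\prod_l\gamma_l^{b_l}$ with constants $\gamma_l>0$, through the recursion $v_{l+1}=v_l+(\gamma_l-1)b_lv_l$. A minimum or maximum of $k$ bounded variables requires $k$ binary variables. All nonlinear expressions in the constraints below are of these types, or are absolute values bounded from above.

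Fix an integer $N\ge1$, and set

$$
\eta=2^{-N-5},\qquad H=\lceil\theta T\rceil+\lceil\log_2m\rceil,\qquad V=H+N+5.
$$

These choices give

$$
me^{\theta T}\le e^H,\qquad me^{\theta T-V}\le\eta. \tag{3}
$$

#### The queue block for infinite buffers

Let $\delta=\eta D/m$, $U=\alpha/\delta+V/\theta$ and $h=\min\{\delta,\alpha\eta/(\theta U^2)\}$. For each $j\in J$, open or not, take an integer $k_j\in[0,(\bar\mu+3\delta)/h]$ and impose

$$
s_j=hk_j,\qquad u_js_j=\alpha,\qquad 0\le u_j\le U,\qquad \ell_j=\tau_j=\mu_j-s_j. \tag{4}
$$

#### The queue block for finite buffers

Define $\delta$, $U$ and $h$ by

$$
\frac\alpha\delta=\frac{\alpha K}{\underline\mu}+\beta+\frac V\theta,\qquad U=\frac{\alpha K}\delta+\beta,\qquad h=\frac{\eta}{\max\{m\bar\mu/D,\ \theta KU\}}.
$$

Note that $\delta<\underline\mu$. For each $j\in J$, take integers $k_j\in[0,D/(h\delta)]$ and $k'_j\in[0,\theta U/\eta]$, and continuous variables $\pi_{jn}\in[0,\bar\mu]$ and $\sigma_{jn}\in[0,1]$. Impose

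$$
\begin{aligned}
&\hat\mu_j=\max\{\mu_j,\delta\},\quad \rho_j=hk_j,\quad u_j=\eta k_j'/\theta,\quad \ell_j=\rho_j\hat\mu_j,\quad \tau_j=\hat\mu_j-\pi_{j0},\\
&\pi_{j,n+1}=\rho_j\pi_{jn}\quad(0\le n<K),\qquad \textstyle\sum_{n=0}^K\pi_{jn}=\hat\mu_j,\\
&\sigma_{j,n+1}=\rho_j\sigma_{jn}\quad(0\le n<K-1),\qquad \textstyle\sum_{n=0}^{K-1}\sigma_{jn}=1,\\
&u_j\hat\mu_j\le\alpha\textstyle\sum_{n=0}^{K-1}(n+1)\sigma_{jn}+\beta\pi_{jK}\le(u_j+\eta/\theta)\hat\mu_j.
\end{aligned} \tag{5}
$$

The two middle lines determine $\pi$ and $\sigma$. They give $\pi_{jK}=\hat\mu_jp(\rho_j)$ and $\sum_n(n+1)\sigma_{jn}=\omega(\rho_j)$. The block therefore enforces

$$
\tau_j=\tau(\ell_j,\hat\mu_j),\qquad 0\le c(\ell_j,\hat\mu_j)-u_j\le\eta/\theta. \tag{6}
$$

#### The logit block

Let $\nu_1=\lceil\log_2(V/\eta+1)\rceil$. Choose rational constants $\gamma_l$, for $0\le l<\nu_1$, and $g_{ij}$ such that

$$
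1\le\gamma_l\,e^{\eta2^l}\le e^{\eta/\nu_1},\qquad 1\le g_{ij}\,e^{-\theta(T-t_{ij})}\le e^\eta.
$$

The attractiveness $a_j$ of site $j$ is defined through binary variables $b_{jl}$:

$$
u_0=\min_{j\in J}u_j,\qquad v_j=\min\{V,\theta(u_j-u_0)\},\qquad 0\le v_j-\eta\sum_{l<\nu_1}2^lb_{jl}\le\eta,\qquad a_j=\prod_{l<\nu_1}\gamma_l^{b_{jl}}. \tag{7}
$$

For each demand node, $Z_i$ is the logit denominator and $z_i\in[0,1]$ stands for its reciprocal. We impose

$$
Z_i=\sum_jg_{ij}a_j,\qquad q_j=\sum_id_ig_{ij}z_i,\qquad \tilde\lambda_j=a_jq_j,\qquad \tilde\lambda(J)=D. \tag{8}
$$

The nonconvex equations $z_iZ_i=1$ need no binary variables. Indeed, the last equation in (8) reads $\sum_id_iz_iZ_i=D$, so the convex inequalities $z_iZ_i\ge1$ would already force equality.

We approximate these inequalities by folding. Let $R_0=3^{H+1}$. For $1\le l\le\nu_2=\lceil\log_2(4(H+1)/\eta)\rceil$, let $R_l$ be $\sqrt{R_{l-1}}$ rounded up to a multiple of $\eta/4$. With $(z_{i0},Z_{i0})=(z_i,Z_i)$, impose

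$$
\begin{aligned}
R_lz_{il}+Z_{il}/R_l&=R_lz_{i,l-1}+Z_{i,l-1}/R_l &&(1\le l\le\nu_2),\\
R_lz_{il}-Z_{il}/R_l&\ge|R_lz_{i,l-1}-Z_{i,l-1}/R_l| &&(1\le l\le\nu_2),\\
Z_{i\nu_2}\ge1,&\qquad z_{i\nu_2}\ge1/R_{\nu_2}.
\end{aligned} \tag{9}
$$

**Proposition 5.** *For every $u\in[0,U]^J$, system (7)–(9) has a solution, and each of its solutions satisfies $\|\tilde\lambda-\Lambda(u)\|\le10\eta D$.*

#### The MILP and its error

The complete program is

$$
(\mathrm P_N)\qquad\max\ \sum_{j\in J_1}\tau_j\quad\text{s.t.}\quad(1),\quad(4)\text{ or }(5),\quad(7)\text{–}(9),\quad\|\ell-\tilde\lambda\|\le15\eta D.
$$

Let $K'=K$ if $K$ is finite and $K'=1$ otherwise, and define

$$
\kappa=m+K'+\theta(T+\beta)+\frac{\theta\alpha}{\underline\mu}+\frac D{\theta\alpha}+\frac{\bar\mu}D,\qquad L=N+\log_2\kappa.
$$

**Theorem 2.** *Let $1\le K\le\infty$ and $0<\theta<\infty$.*

*(a) The MILP $(\mathrm P_N)$ has $O((|I|+K'|J|)L)$ variables and constraints, and $O(|J|L)$ binary variables. The implied constants are absolute.*

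*(b) Every design extends to a feasible solution of $(\mathrm P_N)$.*

*(c) Every feasible solution satisfies $\big|\sum_{j\in J_1}\tau_j-F(\mu)\big|\le2^{-N}D$.*

*Consequently, the optimal value of $(\mathrm P_N)$ is within $2^{-N}D$ of $F^*$, and any optimal design of $(\mathrm P_N)$ has true value at least $F^*-2^{1-N}D$.*

On a fixed instance, accuracy $\varepsilon$ thus requires size $O(\log(1/\varepsilon))$, whereas the tangent method can require $\Omega(1/\varepsilon)$ samples. All $|I||J|$ travel times still appear, as coefficients in (8). For rational data, the coefficients can be taken rational, with length polynomial in the input length, $N$ and $\theta T$.

### 3.3 A bound on the number of integer variables

An *$\varepsilon$-model* of an instance is a convex set, of any dimension, in variables that include the rates $\mu$ and an objective value $\zeta$. Some of the other variables are required to be integer, and two conditions must hold for the rate vector $\mu$ of every design:

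- some feasible point with these rates has $\zeta\ge F(\mu)-\varepsilon D$;
- every feasible point with these rates has $\zeta\le F(\mu)+\varepsilon D$.

By Theorem 2, $(\mathrm P_N)$ is a $2^{-N}$-model.

**Theorem 3.** *For each $K\le\infty$ there is a constant $C_K$ with the following property. For all $n,N\ge1$, there is an instance with $|I|=|J_1|=|J_c|=n$ and $L\le C_K(N+\log_2n)$ for which every $2^{-N}$-model has at least $nN/2-C_Kn$ integer variables.*

Thus, for fixed $K$ and $N\ge\max\{4C_K,\log_2n\}$, both the number of binary variables and the total number of variables of $(\mathrm P_N)$ are optimal on these instances, up to a constant factor.

## 4 Conclusion and extensions

The $\ell_1$ stability of the equilibrium yields a sharp analysis of the tangent method for infinite buffers. It also yields a geometrically convergent MILP for the full model with balking.

Our results concern accuracy and formulation size, not running time, and we report no experiments. The coefficients of $(\mathrm P_N)$ span a range that grows exponentially with $N$ and $\theta T$, so its behaviour in floating point solvers remains to be assessed. Two theoretical questions are also left open: whether Theorem 2 extends to $\theta=\infty$, and whether the dependence of the size on $K$ can be made logarithmic.

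## References

[Beach et al., 2022] Beach, B., Hildebrand, R., and Huchette, J. Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84. arXiv:2011.08823.

[Ben-Tal and Nemirovski, 2001] Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205.

[Crandall and Tartar, 1980] Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78(3):385–390.

[Dan and Marcotte, 2017] Dan, T. and Marcotte, P. Competitive facility location with selfish users and queues. Report CIRRELT-2017-46. Journal version: *Operations Research*, 67(2):479–497, 2019.

[Dan et al., 2020] Dan, T., Lodi, A., and Marcotte, P. Joint location and pricing within a user-optimized environment. *EURO Journal on Computational Optimization*, 8:61–84.

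[Dan et al., 2021] Dan, T., Lodi, A., and Marcotte, P. An exact algorithmic framework for a class of mixed-integer programs with equilibrium constraints. *SIAM Journal on Optimization*, 31(1):275–306.

[Fisk, 1980] Fisk, C. Some developments in equilibrium traffic assignment. *Transportation Research B*, 14(3):243–255.

[Glover, 1975] Glover, F. Improved linear integer programming formulations of nonlinear integer problems. *Management Science*, 22(4):455–460.

[Hochbaum and Shanthikumar, 1990] Hochbaum, D. S. and Shanthikumar, J. G. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862.

[Kaibel and Pashkovich, 2011] Kaibel, V. and Pashkovich, K. Constructing extended formulations from reflection relations. *Proceedings of IPCO 2011*.

[Le et al., 2024] Le, C., Mai, T., Duong, N. H., and Ha, M. H. Competitive facility location with market expansion and customer-centric objective. arXiv:2412.17021.

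[Lubin et al., 2022] Lubin, M., Vielma, J. P., and Zadik, I. Mixed-integer convex representability. *Mathematics of Operations Research*, 47(1). arXiv:1706.05135.

[Marianov et al., 2008] Marianov, V., Ríos, M., and Icaza, M. J. Facility location for market capture when users rank facilities by shorter travel and waiting times. *European Journal of Operational Research*, 191(1):32–44.

[Şen et al., 2018] Şen, A., Atamtürk, A., and Kaminsky, P. A conic integer optimization approach to the constrained assortment problem under the mixed multinomial logit model. *Operations Research*, 66(4):994–1003.

[Ye and Xie, 2021] Ye, Q. and Xie, W. Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs. arXiv:2106.09123.

## A Proofs of Propositions 1–5 and Theorems 1–3

### Proposition 1

*Proof.* Both $\omega$ and $p$ are means of nondecreasing functions of $n$ under weights proportional to $\rho^n$. Hence $\rho\omega'$ and $\rho p'$ are covariances of two nondecreasing functions of $n$, and are nonnegative. The range of $\omega$ is immediate.

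Write either function as $P/Q$, as in its definition. Its derivative is at most $P'/Q$. We have $Q'\le KQ$, with $P'\le KQ'$ for $\omega$ and $P'\le Q'$ for $p$. This proves the derivative bounds.

Finally, both $\tau=\mu\big(1-1/\sum_{n=0}^K\rho^n\big)$ and $\lambda-\tau=\lambda p(\rho)$ are nondecreasing in $\lambda$, so $\tau$ is $1$-Lipschitz. The case $K=\infty$ is immediate. □

### Proposition 2

*Proof.* Each of the two normalized vectors is within $\|w-w'\|/\|w'\|$ of $w/\|w'\|$. If $w\le w'\le e^\gamma w$, this ratio is at most $1-e^{-\gamma}\le\gamma$. For the last claim, apply this to the logit weights of each node $i$, multiply by $d_i$ and sum. □

### Proposition 3

*Proof.* Let $A=\{j:\ell_j>\lambda_j^*\}$. We claim that

$$
\Lambda(u)(A)\le\lambda^*(A). \tag{10}
$$

In the saturated case, $\ell\le\mu=\lambda^*$, so $A$ is empty. Otherwise, monotonicity of $c$ gives $u_j\ge u_j^*$ on $A$ and $u_j\le u_j^*$ outside $A$. Closed sites lie outside $A$ and have $u_j^*=\infty$, so they are covered. Passing from $u^*$ to $u$ thus lowers the logit weights in $A$ and raises the others. The share of $A$ cannot increase at any demand node, which proves (10).

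Both $\Lambda(u)$ and $\lambda^*$ sum to $D$, so the reverse of (10) holds for $J\setminus A$. Therefore

$$
\begin{aligned}
\|\ell-\lambda^*\|&=(\ell-\lambda^*)(A)+(\lambda^*-\ell)(J\setminus A)\\
&\le(\ell-\Lambda(u))(A)+(\Lambda(u)-\ell)(J\setminus A)\le\|\ell-\Lambda(u)\|.\qquad\square
\end{aligned}
$$

### Theorem 1

*Proof.* We first locate the subgradients of a tangent approximation. Let $f$ be $x\ln x$ or $-\ln x$, and let $\bar f$ be the maximum of its tangents at $x_1<\dots<x_M$, restricted to $[0,\infty)$. Put $x_0=0$ and $f'(0)=-\infty$.

By strict convexity, $\bar f$ is differentiable at each $x_n$, $n\ge1$, with slope $f'(x_n)$. Any subgradient of $\bar f$ at $x\in[x_n,x_{n+1}]$ therefore lies between $f'(x_n)$ and $f'(x_{n+1})$. It equals $f'(\xi)$ for some $\xi>0$ in the same interval.

For the samples $x_n=P(r^n-1)/m$ of (2), we have $x_M=P$ and $x_{n+1}-x_n=(r-1)(x_n+P/m)$. Hence, for $x\in[0,P]$,

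$$
|\xi-x|\le(r-1)(x+P/m). \tag{11}
$$

Let $(\bar x,\bar\lambda)$ solve (LP), and put $\bar s_j=\mu_j-\bar\lambda_j$. These slacks are nonnegative and sum to at most $S$. Since (LP) is polyhedral, its subgradient optimality conditions hold without a constraint qualification. By the preceding observation, they provide $\xi_{ij}>0$, $s_j>0$ and multipliers $\vartheta_i$ such that

$$
\frac{1+\ln\xi_{ij}}\theta+t_{ij}+\frac\alpha{s_j}=\vartheta_i\qquad(i\in I,\ j\in J^*). \tag{12}
$$

Summing (11) over $J^*$ gives

$$
\sum_j|\xi_{ij}-\bar x_{ij}|\le2(r_1-1)d_i,\qquad\sum_j|s_j-\bar s_j|\le2(r_2-1)S.
$$

Set $\ell_j=\mu_j-s_j$ and $u_j=\alpha/s_j$ on $J^*$, and $\ell_j=0$, $u_j=\infty$ elsewhere. This pair is consistent with $\mu$, and $\|\ell-\bar\lambda\|\le2(r_2-1)S$.

By (12), the vector $(\xi_{ij})_j$ is proportional to the logit weights of node $i$ at $u$. Proposition 2, with $w'=(\bar x_{ij})_j$, gives $\|\Lambda(u)-\bar\lambda\|\le4(r_1-1)D$. Proposition 3 then yields

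$$
\|\bar\lambda-\lambda^*\|\le\|\bar\lambda-\ell\|+\|\ell-\Lambda(u)\|\le4(r_2-1)S+4(r_1-1)D.
$$

Since $\bar\lambda$ and $\lambda^*$ have the same sum, the error is at most half of this norm. The simplified bound follows from $e^x-1\le2x$ on $[0,1]$.

Now let $\theta=\infty$. The optimality conditions say that $\bar x$ uses only sites minimizing $t_{ij}+u_j$. Define $A$ as in the proof of Proposition 3. If $A$ is nonempty, the design is unsaturated and $u_j>u_j^*$ on $A$. If $\bar x_{ij}>0$ for some $j\in A$, then every open $l\notin A$ satisfies

$$
t_{ij}+u_j^*<t_{ij}+u_j\le t_{il}+u_l\le t_{il}+u_l^*.
$$

Node $i$ thus sends all its demand to $A$ in the Wardrop equilibrium. Hence (10) holds with $\bar\lambda$ in place of $\Lambda(u)$, and the same proof gives $\|\ell-\lambda^*\|\le\|\ell-\bar\lambda\|$. It follows that $\|\bar\lambda-\lambda^*\|\le4(r_2-1)S$, and we halve as before. □

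### Proposition 4

*Proof.* (a) Select $\phi$ or $\chi$, and let $M$ be its number of samples. It has at most $M-1$ breakpoints, so it is affine on some $[a,b]\subseteq[1/m,1/4]$ with $b/a\ge(m/4)^{1/M}$. Let $k=\lfloor1/(2(a+b))\rfloor$. Then $1/4\le k(a+b)\le1/2$ and $2k+1\le m$.

Give the leader and the competitor $k$ facilities each, all with rate $a+b$. Add one competitor facility with rate $2x_0$, where $x_0=1-k(a+b)$. Take $c_f=0$, $c_\mu=1$ and $B=k(a+b)$. The total rate is $2$, so $D=S=1$ is valid.

Let $x$ send $b$ to each leader facility, $a$ to each of the $k$ competitor facilities, and $x_0$ to the last one. Let $x'$ be obtained by exchanging $a$ and $b$. All flows and slacks at the first $2k$ facilities lie in $\{a,b\}$.

Choose subgradients $\phi'_j\in\partial\phi(x_j)$ and $\chi'_j\in\partial\chi(\mu_j-x_j)$. The travel times

$$
t_j=t_0-\phi_j'/\theta+\alpha\chi_j'
$$

make $x$ optimal in (LP). Define $t'$ from $x'$ in the same way, with a common $t_0$ large enough that all times are nonnegative. For the selected function, we can and do use the same subgradients at $x$ and $x'$.

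If $\phi$ was selected, let $\theta=1$ and $\alpha\to0$. If $\chi$ was selected, let $\alpha=1$ and $\theta\to\infty$. In both cases $t-t'\to0$. The exact lower-level objective is

$$
\sum_j\big[\theta^{-1}x_j\ln x_j+t_jx_j-\alpha\ln(\mu_j-x_j)\big].
$$

It is strongly convex with modulus $1/\theta+\alpha\ge1$, because flows and slacks are at most $1$. The two exact equilibria are therefore at Euclidean distance at most $\|t-t'\|_2\to0$.

The two (LP) values differ by $k(b-a)$. So one of the two errors is at least $k(b-a)/2-o(1)$, and

$$
\frac{k(b-a)}2\ge\frac18\,\frac{b-a}{b+a}\ge\frac18\tanh\frac{\ln(m/4)}{2M}.
$$

(b) Take one node with unit demand, one candidate site, and one competitor facility with rate $2$. Let travel times be zero, $\theta=\alpha=c_\mu=1$, $c_f=0$ and $B=2$. At leader rate $\mu$, the true capture $f=f(\mu)$ solves

$$
\ln f+\frac1{\mu-f}=\ln(1-f)+\frac1{1+f}.
$$

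Implicit differentiation gives $0<f'<1$. By compactness, $C_0\le f'\le1-C_0$ on $[1,2]$ for some $C_0>0$.

For $\mu\in[1,2]$, (LP) minimizes a convex piecewise linear function of the leader's flow $x\in[0,1]$. Its largest minimizer is an endpoint or a breakpoint. It thus satisfies $x\in X$ or $\mu-x\in Y$, for sets $X,Y$ independent of $\mu$ with $|X|+|Y|\le2(N_1+N_2)$.

Suppose the error is at most $\varepsilon$ throughout $[1,2]$. Then, for every such $\mu$, either $f(\mu)$ is within $\varepsilon$ of $X$, or $\mu-f(\mu)$ is within $\varepsilon$ of $Y$. Each element of $X$ or $Y$ accounts for an interval of length at most $2\varepsilon/C_0$. Hence $\varepsilon\ge C_0/(4(N_1+N_2))$, and any $C<C_0/4$ will do. □

### Proposition 5

*Proof.* System (7) is solvable for every $u$, by the choice of $\nu_1$. Each of its solutions satisfies $e^{-v_j}\le a_j\le e^{2\eta-v_j}$. With $w'_{ij}=e^{\theta(T-t_{ij})-v_j}$, we obtain

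$$
w_{ij}'\le g_{ij}a_j\le e^{3\eta}w'_{ij}. \tag{13}
$$

Some $v_j$ vanishes, so $\sum_jw'_{ij}\ge1$. Together with (3), this gives $1\le Z_i\le e^{H+3\eta}\le R_0$.

*Existence.* Put $z_i=1/Z_i$, so that $\tilde\lambda(J)=D$. Define

$$
Z_{il}=\min\{Z_{i,l-1},\,R_l^2/Z_{i,l-1}\},\qquad z_{il}=1/Z_{il}.
$$

This step either keeps or exchanges the two numbers $R_lz$ and $Z/R_l$, placing the larger first. The first two lines of (9) thus hold with equality. Since $R_l^2\ge R_{l-1}$, induction gives $1\le Z_{il}\le R_l$, which proves the last line.

*Error.* Consider any solution. The identity

$$
4zZ=(Rz+Z/R)^2-(Rz-Z/R)^2
$$

shows that $z_{il}Z_{il}$ is nonincreasing in $l$. Moreover, $\ln R_l\le\frac12\ln R_{l-1}+\eta/4$, so

$$
\ln R_{\nu_2}\le2^{-\nu_2}\cdot2(H+1)+\eta/2\le\eta.
$$

Hence $z_iZ_i\ge1/R_{\nu_2}\ge1-\eta$. By (8), $\sum_id_i(z_iZ_i-1)=0$. The negative terms of this sum total at least $-\eta D$, so $\sum_id_i|z_iZ_i-1|\le2\eta D$.

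It follows that $\tilde\lambda$ is within $2\eta D$ of the arrival rates generated by the weights $g_{ij}a_j$. By (13) and Proposition 2, replacing these weights by $w'_{ij}$ changes the arrival rates by at most $6\eta D$.

Finally, $\Lambda(u)$ is generated by $w_{ij}=e^{\theta(T-t_{ij})-\theta(u_j-u_0)}$. By (3), $\sum_j|w_{ij}-w'_{ij}|\le me^{\theta T-V}\le\eta$. Proposition 2 bounds this last change by $2\eta D$. The three contributions sum to $10\eta D$. □

### Theorem 2

*Proof of (a).* We have $V=O(\kappa+N)$ and $\theta\alpha/D\le\kappa^2$. The definitions of $\delta$, $U$ and $h$ then bound the ranges of $k_j$ and $k'_j$ by a fixed power of $\kappa/\eta$. These integers have $O(L)$ digits, and $\nu_1,\nu_2=O(L)$.

Each site involves at most three integers and $O(K')$ products with them, together with $O(1)$ further binary variables. Each demand node involves $O(\nu_2)$ continuous variables and constraints. The norm constraint adds $O(m)$ variables and constraints.

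*Proof of (b).* Fix a design. It suffices to solve the queue blocks so that

$$
\|\ell-\Lambda(u)\|\le5\eta D. \tag{14}
$$

Proposition 5 then completes the solution, with $\|\ell-\tilde\lambda\|\le15\eta D$.

Suppose first that $K=\infty$. Let $(\hat\lambda,\hat u)$ be the equilibrium for the rates $\mu_j+2\delta$, $j\in J$, and let $\hat s_j=\alpha/\hat u_j$ be its slacks. They sum to at least $2m\delta$, so some site $k$ has $\hat u_k\le\alpha/\delta$.

We claim that $\hat u_j\le U$ for all $j$. This is clear if $\hat s_j\ge\delta$. Otherwise,

$$
\frac{\eta D}m=\delta<\hat\lambda_j\le D\,e^{\theta T-\theta(\hat u_j-\hat u_k)},
$$

and (3) gives $\theta(\hat u_j-\hat u_k)\le V$, which proves the claim.

Round $\hat s_j$ up to a multiple $s_j$ of $h$. Then $s_j\le\bar\mu+3\delta$, and (4) is solved by $u_j=\alpha/s_j$ and $\ell_j=\tau_j=\mu_j-s_j$. Furthermore,

$$
0\le\hat\lambda_j-\ell_j\le3\delta,\qquad0\le\hat u_j-u_j\le hU^2/\alpha\le\eta/\theta.
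$$

Hence $\|\ell-\hat\lambda\|\le3\eta D$. By Proposition 2, $\|\hat\lambda-\Lambda(u)\|\le2\eta D$. This proves (14).

Now let $K$ be finite. Let $(\hat\lambda,\hat u)$ be the equilibrium for the rates $\hat\mu_j=\max\{\mu_j,\delta\}$. Then $\hat u_j\le U$ and $\hat\lambda_j/\hat\mu_j\le D/\delta$. Round $\hat\lambda_j/\hat\mu_j$ down to a multiple $\rho_j$ of $h$, and put $\ell_j=\rho_j\hat\mu_j$. Round $c(\ell_j,\hat\mu_j)$ down to a multiple $u_j$ of $\eta/\theta$. These choices extend to a solution of (5), and $\|\ell-\hat\lambda\|\le mh\bar\mu\le\eta D$.

By Proposition 1, the derivative of $c$ with respect to $\rho$ is at most $\alpha K^2/\delta+\beta K=KU$. Hence

$$
0\le\hat u_j-u_j\le hKU+\eta/\theta\le2\eta/\theta.
$$

Proposition 2 gives $\|\hat\lambda-\Lambda(u)\|\le4\eta D$, and (14) follows.

*Proof of (c).* By Proposition 5, every feasible solution satisfies $\|\ell-\Lambda(u)\|\le25\eta D$.

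If $K=\infty$, (4) makes $(\ell,u)$ consistent with $\mu$. Proposition 3 then bounds the error by $25\eta D$.

If $K$ is finite, (6) and Proposition 2 show that replacing each $u_j$ by $c(\ell_j,\hat\mu_j)$ increases the residual to at most $27\eta D$. The resulting pair is consistent with $\hat\mu$. Propositions 1 and 3 give

$$
\Big|\sum_{j\in J_1}\tau_j-F(\hat\mu)\Big|\le27\eta D. \tag{15}
$$

It remains to compare $F(\hat\mu)$ with $F(\mu)$. Let $(\lambda^*,u^*)$ be the equilibrium for $\mu$, and put $u'_j=c(\lambda_j^*,\hat\mu_j)$ and $E=\{j:\mu_j<\delta\}$. Outside $E$ we have $u'=u^*$. On $E$, both $u'_j$ and $u_j^*$ are at least $\alpha/\delta$. Any $k\in J_c$ lies outside $E$ and satisfies

$$
u_k^*\le\alpha K/\underline\mu+\beta=\alpha/\delta-V/\theta.
$$

At every demand node, under either $u^*$ or $u'$, the weight of a site in $E$ is therefore at most $e^{\theta T-V}\le\eta/m$ times the weight of $k$. Consequently $\lambda^*(E)\le\eta D$ and, by Proposition 2, $\|\lambda^*-\Lambda(u')\|\le2\eta D$.

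The pair $(\lambda^*,u')$ is consistent with $\hat\mu$. By Propositions 1 and 3, $F(\hat\mu)$ is within $2\eta D$ of $\sum_{j\in J_1}\tau(\lambda_j^*,\hat\mu_j)$. This sum differs from $F(\mu)$ only in the terms indexed by $E$, where both throughputs lie in $[0,\lambda_j^*]$. Thus $|F(\hat\mu)-F(\mu)|\le3\eta D$. With (15), the total error is at most $30\eta D<2^{-N}D$.

Finally, the feasible set of $(\mathrm P_N)$ is compact, so an optimum exists. The two concluding assertions follow from (b) and (c). □

### Theorem 3

*Proof.* All constants below depend only on $K$. Put $\varepsilon=2^{-N}$, $\theta=\alpha=1$ and $\beta=0$.

Consider a single market with unit demand, zero travel times, one leader facility with rate $\mu>0$, and one competitor facility with rate $2$. The leader's arrival rate $\lambda$ solves

$$
\ln\lambda+c(\lambda,\mu)=\ln(1-\lambda)+c(1-\lambda,2).
$$

By the implicit function theorem, $\lambda$ is a smooth positive function of $\mu$, and so is the throughput $f(\mu)$. The competitor's disutility is at most $K'$, and the leader's is at least $1/\mu$. Hence $f(\mu)\le e^{K'-1/\mu}$, and $f(\mu)/\mu\to0$ as $\mu\to0$.

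A positive concave function with $f(0+)=0$ has a nonincreasing ratio $f(\mu)/\mu$, so $f$ is not concave. There is thus an interval $[a,b]$, with $0<a<b$, on which $f''\ge C_1>0$. Let $C_2$ bound both equilibrium disutilities for $\mu\in[a,b]$.

Take $n$ copies of this market, with travel time $T=C_2+\ln(4n/\varepsilon)$ between different copies. Set $c_f=0$, $c_\mu=1$ and $B=nb$. Every $\mu\in[a,b]^n$ defines a design, $D=n$, and $L=O(N+\log n)$.

The equilibria of the isolated markets together form a consistent pair $(\ell,u)$. At each demand node, the local facilities have total weight at least $e^{-C_2}$, and the others at most $2ne^{-T}$. Proposition 2 gives $\|\ell-\Lambda(u)\|\le\varepsilon n$. By Propositions 1 and 3,

$$
|F(\mu)-G(\mu)|\le\varepsilon n,\qquad\text{where }G(\mu)=\sum_{j=1}^nf(\mu_j).
$$

Consider an $\varepsilon$-model with $\nu$ integer variables. For each $\mu\in[a,b]^n$, choose a feasible point with $\zeta\ge G(\mu)-2\varepsilon n$. Sort these points into at most $2^\nu$ classes by the parities of their integer coordinates.

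The midpoint of two points in one class is feasible, so its objective is at most $G+2\varepsilon n$ there. By strong convexity, their rate vectors $\mu$ and $\mu'$ satisfy

$$
\frac{C_1}8\|\mu-\mu'\|_2^2\le\frac{G(\mu)+G(\mu')}2-G\Big(\frac{\mu+\mu'}2\Big)\le4\varepsilon n.
$$

The rate vectors of each class therefore lie in a Euclidean ball of radius $r=\sqrt{32\varepsilon n/C_1}$. Such a ball has volume at most $(2\pi er^2/n)^{n/2}$. The balls cover $[a,b]^n$, so

$$
(b-a)^n\le2^\nu\,(64\pi e\,\varepsilon/C_1)^{n/2}.
$$

Taking logarithms gives $\nu\ge nN/2-C_Kn$ for a suitable constant $C_K$. □
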